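# Random DNF Formulas are Agnostically Learnable in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2008, Gopalan, Kalai and Klivans asked whether $t$-term DNF formulas on $n$ variables can be agnostically learned, with queries and under the uniform distribution, to excess error $\epsilon$ in time $\mathrm{poly}(n,t,1/\epsilon)$. Even for random DNF formulas, polynomial time was known only for $\epsilon\ge 1/\mathrm{polylog}(n)$. We give a positive answer, for every $\epsilon$, for random DNF formulas with $t=n^{\Theta(1)}$ terms of length $\lfloor\log t\rfloor$.

For $\epsilon\ge 2^{-n^{c}}$ the formula need not be random. It suffices that its terms have a common logarithmic length $w$, number at most $2^w\log^{1-\Omega(1)}n$, and satisfy degree and expansion conditions. This class contains the tribes function, which has no polynomial-size Fourier approximation at inverse-polynomial error.

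As consequences, in the same model, every polynomial-weight threshold of polynomially many random DNF formulas is learnable in polynomial time, and a balanced OR of polynomially many random CNF formulas is agnostically learnable to constant excess error in time $n^{O(\log\log n)}$.

## 1 Introduction

Let $f=T_1\vee\cdots\vee T_t$ be a DNF formula, and suppose an adversary alters an $\eta$ fraction of its truth table. Given queries to the altered table, how quickly can we build a circuit that disagrees with it on at most an $\eta+\epsilon$ fraction of inputs? This is the problem of agnostically learning DNF formulas. Throughout, "learning" means learning with membership queries under the uniform distribution.

The case $\eta=0$ was solved by Jackson [Jac97]. Gopalan, Kalai and Klivans [GKK08a] asked for a $\mathrm{poly}(n,t,1/\epsilon)$-time algorithm in general, after showing that sparse polynomial approximations yield agnostic learners [GKK08b]. Klivans, Lee and Wan [KLW10] introduced an average-case version of the question, in which $f$ is random and the corruption remains adversarial. By proving Mansour's conjecture for random DNF formulas, they solved it in time $\mathrm{poly}(n)\cdot t^{O(\log 1/\epsilon)}$.

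The dependence on $\epsilon$ matters. At inverse-polynomial $\epsilon$, an agnostic learner for depth two can be boosted into a learner for depth three [GKK08a, KK09, Fel10]. Sparse polynomials cannot reach this regime in polynomial time, since even the tribes function requires $t^{\tilde\Omega(\log1/\epsilon)}$ monomials [Man95]. Recently, Gheorghiu [Ghe27] found a different method that applies to all polynomial-size DNF formulas. It takes polynomial time for $\epsilon\ge1/\mathrm{polylog}(n)$, and time $n^{O(\log n/\log\log n)}$ for $\epsilon=1/n$. As far as we know, nothing faster was known for random formulas.

### 1.1 Our Results

A *random term* of length $w$ has $w$ distinct uniformly chosen variables and uniform signs. Our main result answers the question of [GKK08a] in the model of [KLW10].

**Theorem 1.** *Fix $a,b,c>0$ and let $n^a\le t\le n^b$. Let $f$ consist of $t$ independent random terms of length $\lfloor\log t\rfloor$. There is an algorithm for which the following holds with probability $1-O(n^{-c})$ over $f$. For every $\epsilon>0$ and every Boolean function $f^*$, given queries to $f^*$, it runs in time $\mathrm{poly}(n,1/\epsilon)$ and with high probability outputs a circuit $g$ with*
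$$\Pr[g\ne f^*]\le\Pr[f\ne f^*]+\epsilon .$$

Unless $\epsilon$ is extremely small, we use only the following property of $f$. Fix $0<\gamma\le1/4$ and an integer $C\ge1$. Call a DNF formula *$(\gamma,C)$-expanding* if all its terms have the same length $w\le C\log n$ and:

* **(E1)** each variable occurs in at most $2^wn^{-\gamma}$ terms;
* **(E2)** for $1\le j\le n^\gamma$, any $j$ terms together contain more than $j(w-C/2)$ variables.

Its *density* is $t/2^w$. The signs of the literals are unrestricted.

**Theorem 2.** *For all $\gamma,C$ there is $c>0$ such that the class of $(\gamma,C)$-expanding DNF formulas of density at most $\log^{1-\gamma}n$ is agnostically learnable in time $\mathrm{poly}(n,1/\epsilon)$ for all $\epsilon\ge2^{-n^c}$.*

We give two applications at depth three. In the first, the top gate may be chosen after the random formulas have been drawn.

**Corollary 3.** *Let $f_1,\dots,f_m$, with $m\le n^b$, each be distributed as in Theorem 1. With probability $1-o(1)$, every function $\mathrm{sgn}(a_0+\sum_ia_if_i)$ with integer weights satisfying $\sum_{i\ge0}|a_i|\le\Lambda$ is learnable to error $\epsilon$, from uncorrupted queries, in time $\mathrm{poly}(n,\Lambda,1/\epsilon)$.*

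**Corollary 4.** *Fix $a,b,\epsilon,\delta>0$. Let $n^a\le2^w\le n^b$ and $2\le m\le n^b$. Take the OR of $m$ independent CNF formulas, each with $\lceil2^w\ln m\rceil$ independent random clauses of length $w$. With probability at least $1-\delta-o(1)$, this formula is agnostically learnable to excess error $\epsilon$ in time $n^{O(\log\log n)}$. The time is polynomial if $\log m\le\log^{1-\Omega(1)}n$.*

### 1.2 Related Work

Without corruption, random DNF formulas can be learned from random examples [JLSW08, Sel09]. From that work we borrow the observation that a constant number of variables identifies a term.

Mansour's conjecture has been studied further for formulas of small read [LT22]; see [Ghe27, Section 1.4] for more recent results. These approaches face the sparsity barrier above. For worst-case depth-three circuits, [Ghe27] obtains time $n^{O(\log n/\log\log n)}$ without corruption, and $2^{O(\log^2n)}$ agnostically at constant $\epsilon$. Using its DNF learner in our Section 6 would give $n^{O(\log n/\log\log n)}$ for both corollaries, when $\Lambda$ and $1/\epsilon$ are polynomial.

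Our hypotheses are built from tensor trains [Ose11], also called matrix product states. The idea of competing with product vectors by sweeping through the factors while retaining a small subspace appears in agnostic quantum tomography [BBK+25]. Our sweep uses column sampling in the style of [FKV04]. Lemma 14 adapts the fingerprint idea of [KW82]. The boosting step is from [KK09]; see also [Fel10].

### 1.3 Our Approach

**Disjoint, known terms.** By boosting, it suffices to find a circuit that correlates with a given function $h$ whenever $h$ correlates with $1-f$. If the terms occupied known disjoint sets of variables, $1-f$ would be a product vector in a known tensor product. A sweep through the factors would then find a tensor train doing almost as well. Such a train has a small description even when it has superpolynomially many monomials.

In our setting the terms are unknown and may overlap. Moreover, $h$ may correlate equally well with polynomially many incompatible formulas, so the algorithm does not try to recover the terms.

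**Labels and windows.** The interpolating polynomial of [KLW10] reduces $f$ to sums of products of $k$ terms, where $k=O(\log n/\log\log n)$ for $\epsilon=1/\mathrm{poly}(n)$. We use these $k$ positions as our tensor factors, and can afford a polylogarithmic loss at each. A term is named by a *label* consisting of a constant number of its variables. From $h$ we compute, for each label, a small *window* of variables. Up to a negligible error, all but a few terms in a product contribute only through their windows. This gives a product vector that correlates with a tensor derived from $h$.

**From tensors to circuits.** The resulting hypothesis is a sum over $n^{\Theta(k)}$ tuples of labels, which is too large to evaluate. However, only polynomially many tuples matter at a typical input. We first use the sweep repeatedly to learn a circuit that lists these tuples. We then use it once more to learn their coefficients.

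## 2 Preliminaries

We work on $\{\pm1\}^n$, with $\langle g,h\rangle=\mathbf E[gh]$ and $\chi_S=\prod_{i\in S}x_i$. Logarithms are base two and $\mathrm{sgn}(0)=1$. A term on the variable set $V(T)$ is the $0/1$ function
$$T=2^{-w}\prod_{i\in V(T)}(1+\sigma_{T,i}x_i).$$
For a DNF formula $f$, write $F=1-f$ and $y=\sum_TT$. When comparing with $\pm1$ labels we identify $f$ with $2f-1$.

We assume $n$ is sufficiently large, since otherwise we can query every input. Real numbers are kept to polynomially many bits. Estimates are repeated often enough that all are accurate with high probability.

### 2.1 Fourier coefficients and interpolation

The spectral norm is $\|g\|_A=\sum_S|\hat g(S)|$. It is submultiplicative and equals $1$ for a term.

**Fact 5** ([KM93]). *Suppose $|g|\le\Gamma$ and we can estimate $g$ at any point to any inverse-polynomial accuracy. Then in time $\mathrm{poly}(n,\Gamma,1/\xi)$ we can find a list containing every $S$ with $|\hat g(S)|\ge\xi$.*

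The next fact is the interpolation of [KLW10] in inclusion–exclusion form.

**Fact 6.** *For every integer $\kappa\ge1$, we have $\left|F-\sum_{k<\kappa}(-1)^k\binom yk\right|\le\binom y\kappa$ pointwise.*

*Proof.* The left side is $0$ if $y=0$, and is $\binom{y-1}{\kappa-1}$ otherwise. ∎

### 2.2 Agnostic learning

Let $\mathcal F$ be a family of functions containing the constant $1$. A *$(\delta,\beta)$-weak learner* for $\mathcal F$ receives queries to $h:\{\pm1\}^n\to[-1,1]$. Whenever some $F\in\mathcal F$ has $|\langle h,F\rangle|\ge\delta$, it outputs with high probability a $[-1,1]$-valued circuit $g$ with $|\langle h,g\rangle|\ge\beta$. We assume $\beta\le\delta$.

**Lemma 7** (after [KK09]). *Given queries to $f^*:\{\pm1\}^n\to\{\pm1\}$, we can use $O(\beta^{-2})$ calls to a weak learner, and polynomial additional time, to find a Boolean circuit $g$ with the following properties. Let $p=\sum_ia_iF_i$, with $F_i\in\mathcal F$ and $\sum_i|a_i|\le\Lambda$.*

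*(a) For every $\pm1$-valued $f$,*
$$\Pr[g\ne f^*]\le\Pr[f\ne f^*]+\tfrac12\big(\mathbf E|f-p|+(\Lambda+1)\delta\big).$$

*(b) If $f^*p\ge1$ everywhere, then $\Pr[g\ne f^*]\le\Lambda\delta$.*

*Proof.* Start with $H=0$. In each round, run the weak learner on $h=f^*\min(1,e^{-f^*H})$. Estimate, to within $\beta/4$, the correlations of $h$ with its output, with $\mathrm{sgn}\,H$, and with their negations. If some candidate has estimate at least $3\beta/4$, add $\beta/2$ times that candidate to $H$. Otherwise output $g=\mathrm{sgn}\,H$.

Let $\varphi(z)=1-z$ for $z\le0$ and $\varphi(z)=e^{-z}$ for $z>0$. Since $\varphi'$ is $1$-Lipschitz, each update lowers $\mathbf E\varphi(f^*H)$ by at least $\beta^2/8$. This potential starts at $1$ and is nonnegative, which bounds the number of rounds.

At termination, $|\langle h,p\rangle|\le\Lambda\delta$ and $|\langle h,g\rangle|\le\delta$. Also $|h|=1$ wherever $g\ne f^*$. Hence
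$$2\big(\Pr[g\ne f^*]-\Pr[f\ne f^*]\big)\le\langle h,f-g\rangle,$$
which gives (a). For (b), use $\Pr[g\ne f^*]\le\mathbf E|h|\le\langle h,p\rangle$. ∎

Sections 3 and 4 construct the weak learner that we need.

**Theorem 8.** *Fix $\gamma,C$. Given $\lambda\ge1$ and $0<\epsilon<1$, let $\kappa$ be the least positive integer with $(2^Ce\lambda/\kappa)^\kappa\le\epsilon/2$, and put*
$$N=(n/\epsilon)(\kappa\log n)^\kappa .$$
*Suppose $\log N\le n^{\gamma/(50C)}$. Then the functions $F=1-f$, for $(\gamma,C)$-expanding $f$ of density at most $\lambda$, have an $(\epsilon,N^{-O(1)})$-weak learner running in time $N^{O(1)}$.*

## 3 Weak learning using tensor trains

This section makes no reference to DNF formulas.

A *frame* consists of a partition $[n]=X\cup W_1\cup\cdots\cup W_k$, with $k\le n$, and a *window* $U_m(R_m)\subseteq X$ for each *label* $R_m\subseteq W_m$ of size at most $C$. We add a position $0$ with a single label, whose window is $X$. Write $R=(R_0,\dots,R_k)$ for a tuple of labels, and $U_{>m}$ for the union of its windows at positions above $m$.

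For $z=(z_0,\dots,z_k)$ with each $z_m\in\{\pm1\}^X$, define $\mathrm{glue}(R,z)\in\{\pm1\}^X$ as follows. Coordinate $i$ is copied from $z_m$, where $m$ is the largest position whose window contains $i$. For fixed $R$ and uniform $z$, the result is uniform. It is also easy to sample $z$ conditioned on the result.

Let $\mathcal E_m$ be the space of real functions of $(R_m,z_m)$, with counting measure on labels and uniform probability measure on $z_m$. The functions $e_{R_m,S}=\mathbf 1_{R_m}\chi_S$ form an orthonormal basis.

An *array* is a function $\Phi(R,x)\in[-1,1]$, where $x\in\{\pm1\}^X$. Its *lift* is
$$\Phi^\uparrow(R,z)=\Phi(R,\mathrm{glue}(R,z)),$$
an element of $\mathcal E_0\otimes\cdots\otimes\mathcal E_k$. The array of a function $h$ is
$$\Psi(R,x)=\mathbf E_{x_W}\big[h(x,x_W)\chi_{R_1}\cdots\chi_{R_k}\big],\qquad W=W_1\cup\cdots\cup W_k .$$

**Definition 9.** A *$\Gamma$-test* consists of a set $Q\subseteq X$ with $2^{|Q|}\le\Gamma$ and functions $v_m\in\mathcal E_m$, with $v_0=1$, such that:

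1. $\|v_m\|_1\le1$ and $\|v_m\|_\infty\le1$, and hence $\|v_m\|_2\le1$.
2. No function $v_m(R_m,\cdot)$ takes both signs, and $\sum_{R_m}\|v_m(R_m,\cdot)\|_A\le\Gamma$.
3. The measure $\pi$ with density $\prod_m|v_m(R_m,z_m)|$ satisfies $\pi\{\mathrm{glue}(R,z)\in E\}\le\Gamma\sqrt{\Pr[E]}$ for every $E\subseteq\{\pm1\}^X$.

Its value on an array is
$$\mathrm{val}(\Phi)=\sum_R\mathbf E_z\Big[\Phi^\uparrow(R,z)\,\chi_Q(\mathrm{glue}(R,z))\prod_mv_m(R_m,z_m)\Big].$$

Replacing $Q$ by $\emptyset$ and each $v_m$ by $|v_m|$ gives another $\Gamma$-test, whose value is $\int\Phi^\uparrow d\pi$.

### 3.1 Sparse arrays

An array is *$L$-sparse* if, given $x$, we can efficiently list at most $L$ tuples $R$, with their values, outside which $\Phi(\cdot,x)$ vanishes. The listing procedure may make queries.

A *train* consists of subspaces $\mathcal V_{-1}=\mathbb R$ and $\mathcal V_m\subseteq\mathcal V_{m-1}\otimes\mathcal E_m$, together with a vector $G\in\mathcal V_k$ of norm at most $1$. Each $\mathcal V_m$ is given by an orthonormal basis. These basis vectors are written explicitly as combinations of vectors $\phi\otimes e_{R_m,S}$, with $\phi$ in the basis of $\mathcal V_{m-1}$. All basis functions can therefore be evaluated in time polynomial in the length of this description.

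**Lemma 10.** *Given an $L$-sparse array $\Phi$, we can construct a train $G$ in time $\mathrm{poly}(n,L,\Gamma,1/\beta,1/\delta)$ such that, for any fixed $\Gamma$-test, with probability at least $1-\delta$,*
$$|\langle\Phi^\uparrow,G\rangle|\ge|\mathrm{val}(\Phi)|-\beta .$$

*Proof.* A *column at level $m$* is a choice $c=(R_{>m},z_{>m})$. Put $\Phi_c=\Phi^\uparrow(\cdot,c)\in\mathcal E_0\otimes\cdots\otimes\mathcal E_m$.

*Access to columns.* Fix $c$. For uniform $z_{\le m}$, the glued point $x$ is fixed on $U_{>m}$ and uniform elsewhere. This distribution does not depend on $R_{\le m}$. Let $\mu(c)$ be the expected number of tuples listed at such an $x$ that end in $R_{>m}$. Then
$$\|\Phi_c\|^2\le\mu(c)\le L .$$

To estimate $\langle\Phi_c,\phi\rangle$, draw such an $x$. For each listed $R$ ending in $R_{>m}$, draw $z_{\le m}$ conditioned on gluing to $x$. Add up the values $\Phi(R,x)\phi(R_{\le m},z_{\le m})$. This estimator is unbiased, and by Cauchy–Schwarz its second moment is at most $L\|\phi\|^2$.

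We can also sample a column with density $\mu(c)/L$. Draw a uniform $x$ and one of $L$ slots in its list. If the slot holds $R$, draw $z$ conditioned on gluing to $x$ and keep $(R_{>m},z_{>m})$. An empty slot gives a null sample, which contributes zero below.

*The algorithm.* For $m=0,\dots,k$, sample $d$ columns at level $m$. At level $k$, simply use the unique empty column.

For each sampled $c$, basis vector $\phi$ of $\mathcal V_{m-1}$, and label $R_m$, consider
$$z_m\mapsto\langle\Phi_{(R_m,z_m,c)},\phi\rangle .$$
This function is bounded by $\sqrt L$, we can estimate it at any point, and its Fourier coefficients are $\langle\Phi_c,\phi\otimes e_{R_m,S}\rangle$. Use Fact 5 to find all those of magnitude at least $\xi$.

Let $\mathcal W$ be the span of all the vectors $\phi\otimes e_{R_m,S}$ found, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. For each sampled $c$, estimate coordinates to obtain $\tilde\Phi_c\in\mathcal W$ with $\|\tilde\Phi_c-\Pi\Phi_c\|\le\xi$. Let $\mathcal V_m$ be the span of the vectors $\tilde\Phi_c$. Finally, let $G$ be a unit vector spanning $\mathcal V_k$, or zero if $\mathcal V_k=0$.

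*Analysis.* We follow the test through these subspaces, keeping track of which variables of $Q$ remain to be read. Set $\psi_{-1}^\emptyset=1$. For $P\subseteq Q$ define
$$\bar\psi_m^P=\sum_{R_m}\psi_{m-1}^{P\setminus U_m(R_m)}\otimes\big(\mathbf 1_{R_m}\,v_m(R_m,\cdot)\,\chi_{P\cap U_m(R_m)}\big),$$
and let $\psi_m^P$ be its projection onto $\mathcal V_m$. The summands are orthogonal, so by induction all these vectors have norm at most $1$. The coordinates of $\bar\psi_m^P$ in the basis $\phi\otimes e_{R_m,S}$ have absolute sum at most $\sqrt d\,\Gamma$.

For the empty column set $P(c)=Q$ and $v(c)=1$. For $c'=(R_m,z_m,c)$ set
$$P(c')=P(c)\setminus U_m(R_m),\qquad v(c')=v(c)\,v_m(R_m,z_m)\,\chi_{P(c)\cap U_m(R_m)}(z_m).$$
Integrating over columns at level $m$, let
$$\Theta_m=\int v(c)\,\langle\Phi_c,\psi_m^{P(c)}\rangle\,dc .$$
Then $\Theta_{-1}=\mathrm{val}(\Phi)$ and $|\Theta_k|\le|\langle\Phi^\uparrow,G\rangle|$. Replacing $\psi_m$ by $\bar\psi_m$ in $\Theta_m$ gives $\Theta_{m-1}$. Thus
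$$\Theta_{m-1}-\Theta_m=\sum_P\langle M^P,\bar\psi_m^P-\psi_m^P\rangle,\qquad M^P=\int_{P(c)=P}v(c)\Phi_c\,dc .$$

For $m<k$, let $\hat M^P$ be the average of $L\,v(c)\mathbf 1[P(c)=P]\,\Phi_c/\mu(c)$ over the $d$ samples. It is an unbiased estimate of $M^P$, and
$$\mathbf E\|\hat M^P-M^P\|^2\le\frac Ld\int v(c)^2\,dc\le\frac Ld .$$
The coefficients of the sampled columns, summed over all $P$, have expected absolute sum at most $\int|v(c)|\,dc\le1$. For $m=k$, take $\hat M^P=M^P$.

For a sampled $c$, write
$$\Phi_c=\tilde\Phi_c+(\Pi\Phi_c-\tilde\Phi_c)+(1-\Pi)\Phi_c .$$
The first part is orthogonal to $\bar\psi_m^P-\psi_m^P$, a vector of norm at most $1$. The second part has norm at most $\xi$. The third is orthogonal to $\psi_m^P$, and its inner product with each $\phi\otimes e_{R_m,S}$ has magnitude at most $\xi$. Since there are at most $\Gamma$ sets $P$,
$$\mathbf E|\Theta_{m-1}-\Theta_m|\le\Gamma\sqrt{L/d}+\xi(1+\sqrt d\,\Gamma).$$
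Choose $d$, and then $\xi$, to make this at most $\beta\delta/(2k+2)$. Sum over $m$ and apply Markov's inequality. ∎

### 3.2 From trains to circuits

**Theorem 11.** *There is an algorithm that, given a frame, parameters $\Gamma,\alpha$, and queries to $h:\{\pm1\}^n\to[-1,1]$, runs in time $\mathrm{poly}(n,\Gamma,1/\alpha)$ and has the following guarantee. If some $\Gamma$-test has $|\mathrm{val}(\Psi)|\ge\alpha$, then with probability at least $1/2$ it outputs a $[-1,1]$-valued circuit $g$, making no queries, with $|\langle g,h\rangle|\ge\alpha^2/100$.*

*Proof.* Fix the test and put $\beta=\alpha/10$.

We use the following search twice. Suppose each suffix $R_{>m}$, for $0\le m<k$, has a computable score at $x$. To list the tuples all of whose suffixes reach a threshold, extend surviving suffixes one label at a time. The search *with cap $L$* aborts, returning the empty list, if more than $L$ suffixes survive. It evaluates $\mathrm{poly}(n,L)$ scores.

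*Step 1: a list that uses queries.* Define
$$\nu_m(R_{>m},x)=\mathbf E\Big[\big(\mathbf E_{x_{W_{m+1}},\dots,x_{W_k}}[h\,\chi_{R_{m+1}}\cdots\chi_{R_k}]\big)^2\ \Big|\ x_{U_{>m}}\Big].$$
By Parseval's identity, $\sum_{R_{>m}}\mathbf E_x\nu_m\le1$. For the same reason, $\|\Psi_c\|^2\le\nu_m(R_{>m},x)$ for every column $c$ with labels $R_{>m}$ that glues to $x$ on $U_{>m}$.

Let $\theta=\beta^2/(2n^2)$. Each $\nu_m$ is the mean of a signed product of two values of $h$. Fix polynomially many random strings, and estimate $\nu_m$ by overwriting them with $x$ on $U_{>m}$. By Hoeffding's inequality and a union bound, these estimates $\tilde\nu_m$ are within $\theta/2$ for all $m,R,x$ simultaneously. They depend on $x$ only through $x_{U_{>m}}$, and
$$\sum_{R_{>m}}\Pr_x[\tilde\nu_m\ge\theta]\le2/\theta.\tag{1}$$

Let $\mathcal H(x)$ be the result of the search with scores $\tilde\nu_m$, threshold $\theta$, and cap $L_1=\lceil2n\Gamma^2/(\theta\beta^2)\rceil$. By (1), it aborts on at most a $\beta^2/\Gamma^2$ fraction of inputs. This event has $\pi$-measure at most $\beta$.

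A column with $\tilde\nu_m<\theta$ has $\|\Psi_c\|\le\sqrt{2\theta}$. Apply Cauchy–Schwarz within each such column, using $\|v_j\|_2\le1$ for $j\le m$, and then integrate, using $\|v_j\|_1\le1$ for $j>m$. This gives
$$\int|\Psi^\uparrow|\,\mathbf 1[R\notin\mathcal H(\mathrm{glue}(R,z))]\,d\pi\le k\sqrt{2\theta}+\beta\le2\beta.\tag{2}$$

*Step 2: a list that uses no queries.* For a train $G$ and $-1\le m<k$, let $G_m(R_{>m},x)\in\mathcal V_m$ be the average of $G(\cdot,c)$ over columns with labels $R_{>m}$ that glue to $x$ on $U_{>m}$. By Jensen's inequality,
$$\sum_{R_{>m}}\mathbf E_x\|G_m\|^2\le1.\tag{3}$$
These vectors can be computed successively from $G_k=G$. To obtain $G_{m-1}$, expand $G_m$ in the vectors $\phi\otimes e_{R'_m,S}$. Keep the summands with $R'_m=R_m$ and $S\subseteq U_m(R_m)\setminus U_{>m}$, and replace $e_{R_m,S}$ by $\chi_S(x)$. The last vector $G_{-1}$ is a scalar, and for every array $\Phi$,
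$$\langle\Phi^\uparrow,G\rangle=\sum_R\mathbf E_x[\Phi\,G_{-1}].$$

Start with $\mathcal L(x)=\emptyset$ and repeat the following.

* Apply Lemma 10 to the $L_1$-sparse array $\Phi(R,x)=\mathbf 1[R\in\mathcal H(x)\setminus\mathcal L(x)]$, obtaining $G$.
* Estimate $|\langle\Phi^\uparrow,G\rangle|$ to within $\beta/2$. Stop if the estimate is below $3\beta/2$.
* Otherwise add to $\mathcal L(x)$ the result of the search with scores $\|G_m\|^2$, threshold $\theta'=\beta^2\theta^2/(16n^2L_1)$, and cap $L_2=\lceil8nL_1/(\theta'\beta^2)\rceil$.

We claim that each addition lowers $\sum_R\mathbf E_x\Phi$ by at least $\beta^2/8$. Let $\mathcal G(x)$ be the result of the search without its cap. Classify the tuples outside $\mathcal G(x)$ by the largest level $m$ at which their score is below $\theta'$. For each $m$, this event depends only on $(R_{>m},x_{U_{>m}})$.

For fixed values of these, the contribution to $\sum_R\mathbf E[\Phi G_{-1}]$ is $\langle\Phi_c,G_m\rangle$, where $c$ is any corresponding column. It has magnitude at most $\sqrt{L_1\theta'}$, and it vanishes unless $\tilde\nu_m\ge\theta$. By (1), the tuples outside $\mathcal G$ contribute at most $2k\sqrt{L_1\theta'}/\theta\le\beta/2$ in total.

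Since $|\langle\Phi^\uparrow,G\rangle|\ge\beta$, Cauchy–Schwarz and (3) now give $\sum_R\mathbf E[\Phi\mathbf 1_{\mathcal G}]\ge\beta^2/4$. Again by (3), the cap removes at most $L_1k/(\theta'L_2)\le\beta^2/8$ of this quantity. The claim follows.

There are therefore at most $8L_1/\beta^2$ additions, and we impose this limit on the algorithm. We take $\delta$ in Lemma 10 small enough for a union bound over all calls. The final list has some polynomial size bound $L\ge1$ and is computed from the stored trains alone.

When the loop stops, Lemma 10 applied to the test with absolute values gives $\int\Phi^\uparrow d\pi\le3\beta$. Together with (2), this yields
$$|\mathrm{val}(\Psi\mathbf 1_{\mathcal L})|\ge\alpha-5\beta=5\beta .$$

*Step 3: the hypothesis.* Use a fixed random sample of $x_W$ to obtain an array $\tilde\Psi$ within $\beta/L$ of $\Psi$ everywhere. Apply Lemma 10 to $\tilde\Psi\mathbf 1_{\mathcal L}$, obtaining $G$. Passing to $\tilde\Psi$, applying the lemma, and passing back each cost at most $\beta$. Hence
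$$g_0(x,x_W)=\sum_{R\in\mathcal L(x)}G_{-1}(R,x)\,\chi_{R_1}\cdots\chi_{R_k}$$
satisfies $|\langle g_0,h\rangle|\ge2\beta$. Distinct tuples give distinct characters of $x_W$, so (3) gives $\mathbf Eg_0^2\le1$. Clipping $g_0$ to $[-1/\beta,1/\beta]$ therefore changes its correlation by at most $\beta$. Output $\beta$ times the clipped function. ∎

## 4 Weak Learning for Expanding DNF Formulas

We now prove Theorem 8. Let $f$ be $(\gamma,C)$-expanding, with density at most $\lambda$ and $|\langle h,F\rangle|\ge\epsilon$. The algorithm can try every $w$. If $f$ has no terms, the constant hypothesis works. Otherwise (E1) gives $w\ge\gamma\log n\ge C$.

Write $r=\log N$. Then
$$\lambda<\kappa\le r,\qquad w\le Cr,\qquad t\le n^{C+1},\qquad(\kappa w)^{O(\kappa)}=N^{O(1)}.$$
Call a number *noticeable* if its magnitude is at least $N^{-O(1)}$.

Three times we will discard, from a noticeable sum, an error bounded by $N^{O(1)}n^{-\Omega(K)}$, with constants independent of $K$. Each time we take $K$ to be a sufficiently large constant multiple of $r/\log n$, rounded up. The remaining sum is then noticeable, while $n^{O(K)}=N^{O(1)}$ and $Kw=O(r)$.

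By (E2), **every set of $C$ variables lies in at most one term**. For a tuple $J$ of terms, let $V_J$ be the union of their variable sets.

**Lemma 12.** *For $k\le\kappa$, summing over all pairs of $k$-tuples of terms,*
$$\sum_{J,J'}2^{-2wk}\,2^{|V_J\cap V_{J'}|}\le N^{O(1)}.$$

*Proof.* At most $(kw)^C$ terms have $C$ or more variables in $V_J$. Thus $\sum_T2^{|V(T)\cap V_J|}\le2^Ct+(kw)^C2^w$. The whole sum is at most $\lambda^k(2^C\lambda+(kw)^C)^k$. ∎

### 4.1 Choosing the windows

**Lemma 13.** *There are an integer $k\ge0$, a set $Q_0$ with $|Q_0|=O(r)$ and $|Q_0|+kw\le\kappa w$, and a family $\mathcal T$ of terms of $f$ avoiding $Q_0$, such that*
$$\sum_J\langle h,\chi_{Q_0}T_1\cdots T_k\rangle\tag{4}$$
*is noticeable. Here $J=(T_1,\dots,T_k)$ ranges over tuples from $\mathcal T$ with pairwise disjoint variable sets.*

*Proof.* By (E2), any $j\le\kappa$ distinct terms are simultaneously satisfied with probability at most $2^{-j(w-C/2)}$. Hence $\mathbf E\binom y\kappa\le\epsilon/2$. By Fact 6, for some $k<\kappa$ the sum of $\langle h,T_1\cdots T_k\rangle$ over ordered tuples of distinct terms is noticeable.

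Call a position *crowded* if its term shares a variable with another term of the tuple. A tuple with at least $K$ crowded positions can be reordered so that at least $K/2$ of its terms meet an earlier term. By (E1), such tuples contribute at most
$$k!\,2^k(\lambda2^w)^k(kwn^{-\gamma})^{K/2}\,2^{-k(w-C/2)}\le N^{O(1)}n^{-\gamma K/4}.$$
Discard them.

There are $n^{O(K)}$ possibilities for the crowded positions and their terms, so one possibility has a noticeable sum. Let $\mathcal T$ consist of the terms disjoint from these fixed terms. The other positions range over exactly the disjoint tuples from $\mathcal T$. The product of the fixed terms has spectral norm at most $1$, so we may replace it by one of its characters $\chi_{Q_0}$. Renumber the remaining positions. ∎

Let $\rho=1-1/r$ and define
$$\omega(A)=\sum_{S\supseteq A}\rho^{|S|}\hat h(S)^2 .$$
This equals $\rho^{|A|}\mathbf E[h(x)h(x')\chi_A(x)\chi_A(x')]$, where $x,x'$ are independent on $A$ and $\rho$-correlated elsewhere. So it can be estimated with queries.

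Take a new value of $K$, as required by the next proof. The algorithm estimates $\omega$ to within $\xi=n^{-(C+3)K}$ on all sets of size at most $(C+1)(K+1)$. Put $s=\lceil n^{\gamma/2}\rceil$. For each smaller set $B$, let $U(B)$ consist of the $s$ variables $i\notin B$ with the largest estimates of $\omega(B\cup\{i\})$. Then, for $i\notin B\cup U(B)$,
$$\omega(B\cup\{i\})\le\frac1s\sum_{i'\notin B}\omega(B\cup\{i'\})+2\xi.\tag{5}$$

Given sets $A_1,\dots,A_k$, a *piece at position $m$* is a pair $(T_m,R_m)$, with $R_m\subseteq V(T_m)$ and $|R_m|\le C$. It carries the function
$$u_m=2^{-w}\prod_{i\in R_m}\sigma_{T_m,i}\prod_{i\in B_m}(1+\sigma_{T_m,i}x_i).$$
Here $B_m=\emptyset$ if $|R_m|<C$, and otherwise
$$B_m=\{i\in V(T_m)\cap U(A_m\cup R_m):i>\max R_m\}.$$
Note that $\mathbf E|u_m|=2^{-w}$, $\|u_m\|_A\le1$, and $u_m$ does not take both signs. Each term has at most $(w+1)^C$ pieces at each position.

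**Lemma 14.** *There are $k,Q_0,\mathcal T$ obeying the size and avoidance conditions of Lemma 13, and sets $A_1\subseteq\cdots\subseteq A_k$ of size at most $(C+1)K$, such that*
$$\Sigma=\sum\Big\langle h,\ \chi_{Q_0}\prod_{m=1}^k\chi_{R_m}u_m\Big\rangle$$
*is noticeable. The sum ranges over tuples of pieces whose terms are pairwise disjoint members of $\mathcal T$.*

*Proof.* In (4), expand each $T_m$ into its characters $\pm2^{-w}\chi_{Q_m}$, with $Q_m\subseteq V(T_m)$. Let $R_m$ be the $C$ smallest elements of $Q_m$, or all of $Q_m$ if it has fewer.

Scan the positions in order, starting with $A=\emptyset$. If $Q_m\setminus R_m\subseteq U(A\cup R_m)$, do nothing. Otherwise call $m$ an *escape*, let $i$ be the least element of $Q_m\setminus R_m$ outside $U(A\cup R_m)$, and add $R_m\cup\{i\}$ to $A$.

Let $\mathcal A_j$ be the family of sets that can arise as $A$ after $j$ escapes. At an escape, $R_m$ has size $C$ and so determines the term. This leaves at most $w$ choices of $i$. Also $R_m\cup\{i\}$ is disjoint from $A$, because the terms are disjoint. By (5), the successors of a fixed $A$ have total $\omega$-weight at most
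$$\frac ws\sum_{S\supseteq A}|S|^{C+1}\rho^{|S|}\hat h(S)^2+2n^{C+1}\xi\ \le\ n^{-\gamma/4}\omega(A)+3n^{C+1}\xi .$$
For the inequality, split the sum at $|S|=r^3$. Use $wr^{3C+3}/s\le n^{-\gamma/4}$ below the split and $\rho^{|S|}\le e^{-r^2}\le\xi$ above it. Since $|\mathcal A_j|\le n^{(C+1)j}$ and $\omega(\emptyset)\le1$, iteration gives
$$\sum_{A\in\mathcal A_K}\omega(A)\le2n^{-\gamma K/4}.$$

Let $\mathcal S$ consist of the sets $Q_0\cup\cdots\cup Q_k$ arising from summands with at least $K$ escapes. Each contains a member of $\mathcal A_K$. Each also has size at most $\kappa w$, so $\rho^{-|S|}\le4^{C\kappa}$. Hence
$$\sum_{S\in\mathcal S}\hat h(S)^2\le N^{O(1)}n^{-\gamma K/4}.$$

Let $b(S)$ be $2^{-wk}$ times the number of summands producing $S$. A disjoint tuple $J$ produces each $S$ at most once, and only when $S\setminus Q_0\subseteq V_J$. Lemma 12 therefore gives $\sum_Sb(S)^2\le N^{O(1)}$. By Cauchy–Schwarz, the summands with at least $K$ escapes contribute at most $N^{O(1)}n^{-\gamma K/8}$. Discard them.

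Group the rest by their escape positions and the pairs $(T_m,Q_m)$ at those positions. There are $n^{O(K)}$ groups, so one has a noticeable sum. Within it, the value $A_m$ of $A$ before each position $m$ is fixed. Apart from disjointness, the only condition on a non-escape position is
$$Q_m\setminus R_m\subseteq U(A_m\cup R_m).$$
The allowed characters with a given $(T_m,R_m)$ sum to $\chi_{R_m}u_m$.

Finally, merge the fixed sets $Q_m$ into $Q_0$ and drop their scalar coefficients, which have magnitude at most $1$. Remove from $\mathcal T$ all terms meeting a fixed term, and renumber. ∎

### 4.2 Constructing the test

Put $p=1/(2\kappa w)$. Independently place each variable in $W_m$ with probability $p$ for each $m\in[k]$, and in $X$ otherwise. Define a frame by
$$U_m(R_m)=U(A_m\cup R_m)\cap X\quad\text{if }|R_m|=C,$$
with empty windows for shorter labels.

A piece at position $m$ *fits* if $V(T_m)\cap W=R_m\subseteq W_m$. This has probability $q_{|R_m|}$, where $q_j=p^j(1-kp)^{w-j}$. From now on, multiply each $u_m$ by $q_C/q_{|R_m|}\le1$. Let $\Sigma'$ be the sum in Lemma 14 with these rescaled functions, restricted to fitting pieces. Set $\Sigma'=0$ if $Q_0\not\subseteq X$.

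**Lemma 15.** *With noticeable probability over the partition, $\Sigma'$ is noticeable.*

*Proof.* In every summand, the terms and $Q_0$ are disjoint. Thus
$$\mathbf E\Sigma'=q_C^k(1-kp)^{|Q_0|}\Sigma .$$
This is noticeable, since $q_C\ge p^C/2$ and $(1-kp)^{|Q_0|}\ge2^{-\kappa}$. On the other hand, $|\Sigma'|\le(\lambda(w+1)^C)^k\le N^{O(1)}$ always. ∎

**Lemma 16.** *If $\Sigma'$ is noticeable, then some $N^{O(1)}$-test has noticeable value on $\Psi$.*

*Proof.* We must remove the disjointness condition and account for overlapping windows. Let $J$ now range over all tuples of fitting pieces from $\mathcal T$, disjoint or not. Call position $m$ *blocked* if $V(T_m)$ meets $V(T_{m'})\cup U_{m'}(R_{m'})$ for some $m'>m$. Let $\mathrm{Bl}(J)$ be the set of blocked positions.

For $I\subseteq[k]$, set $\Delta_I(J)=0$ if some $T_m$ with $m\in I$ meets the term at another position. Otherwise, writing $x=\mathrm{glue}(R,z)$, set
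$$\Delta_I(J)=\mathbf E_z\Big[\Psi(R,x)\chi_{Q_0}(x)\prod_{m\in I}u_m(x)\prod_{m\in[k]\setminus I}u_m(z_m)\Big].$$
The $k$ factors $u_m$ here depend on disjoint sets of bits of $z$. Hence $|\Delta_I(J)|\le2^{-wk}$.

If two terms meet, the lower position is blocked. If $m$ is unblocked, then $x$ agrees with $z_m$ on $B_m$. These two observations give
$$\Sigma'=\sum_J\Delta_{\mathrm{Bl}(J)}(J).$$

Choose a new $K$. For $|\mathrm{Bl}(J)|<K$, inclusion–exclusion gives
$$\Delta_{\mathrm{Bl}(J)}(J)=\sum_{I\subseteq I',\ |I'|<K}(-1)^{|I'\setminus I|}\,\mathbf 1[I'\subseteq\mathrm{Bl}(J)]\,\Delta_I(J).\tag{6}$$
For every $J$, both sides have magnitude at most $3^k2^{-wk}$. Choosing pieces from position $k$ downward and using (E1), the number of tuples with at least $K$ blocked positions is at most
$$2^k\big(\lambda2^w(w+1)^C\big)^k\big(k(w+s)n^{-\gamma}\big)^K .$$
So using the right side of (6) for all $J$ changes $\Sigma'$ by at most $N^{O(1)}n^{-\gamma K/4}$.

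We can therefore fix $I$, $I'$, and the pieces at the positions in $I'$, while keeping a noticeable sum. For $m\in I'$, the indicator that $m$ is blocked equals
$$1-\prod_{m'>m}\mathbf 1\big[V(T_m)\cap(V(T_{m'})\cup U_{m'}(R_{m'}))=\emptyset\big].$$
Multiply these expressions out, and retain one of the $2^{|I'|}$ products that has a noticeable sum. Because the pieces at $I'$ are fixed, every remaining condition concerns only one free position. This includes the disjointness condition in $\Delta_I$. The sum now ranges over a Cartesian product $\mathcal P_1\times\cdots\times\mathcal P_k$ of families of pieces.

The fixed function $\chi_{Q_0}\prod_{m\in I}u_m$ has spectral norm at most $1$. Replace it by one of its characters $\chi_Q$, keeping the sum noticeable. Then $Q\subseteq X$ and $|Q|=O(r)$. For $m\in I$, redefine $u_m$ to be the constant $2^{-w}$; inserting these factors costs at most $2^{wK}=N^{O(1)}$. Define
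$$v_m(R_m,\cdot)=\frac1{\lambda(w+1)^C}\sum_{T_m:\,(T_m,R_m)\in\mathcal P_m}u_m .$$
The value of $(Q,v_1,\dots,v_k)$ on $\Psi$ is noticeable.

It remains to check Definition 9. Each position has at most $t(w+1)^C$ pieces. This gives $\|v_m\|_1\le1$ and total spectral norm at most $2^w$. For $|R_m|=C$, the defining sum has at most one summand. For shorter labels, it is a constant of magnitude at most $\lambda$. Conditions 1 and 2 follow.

For condition 3, let $Y$ be the density of the image of $\pi$ under gluing. In each tuple $J$, a factor $1\pm z_{m,i}$ averages to $1$ unless that bit is copied into the glued point. Hence
$$Y(x)\le\sum_J2^{-wk}\prod_{i\in B_J}(1\pm x_i)$$
for some sets $B_J\subseteq V_J$ and some signs. Lemma 12 gives $\mathbf EY^2\le(w+1)^{2Ck}N^{O(1)}=N^{O(1)}$. Condition 3 follows by Cauchy–Schwarz. ∎

*Proof of Theorem 8.* Estimate $\omega$ and compute the sets $U(B)$. Enumerate all $k\le\kappa$ and all chains $A_1\subseteq\cdots\subseteq A_k$ of the size allowed in Lemma 14. A chain is specified by its $O(K)$ elements and the positions at which they enter, so there are $N^{O(1)}$ choices.

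For each choice, draw $N^{O(1)}$ random partitions and run Theorem 11, with $\Gamma$ and $1/\alpha$ sufficiently large powers of $N$. By Lemmas 14–16, with high probability some run returns a circuit with noticeable correlation with $h$. Estimate all the correlations and return the best circuit. ∎

## 5 Agnostically Learning Random DNF Formulas

We first evaluate the parameter $N$ of Theorem 8. Write $r_0=\log(n/\epsilon)$.

**Claim 17.** *If $\lambda\le\log^{1-\eta}n$ for a constant $\eta>0$, then $N=(n/\epsilon)^{O(1)}$. If $\lambda$ and $r_0$ are $O(\log n)$, then $N=n^{O(\log\log n)}$.*

*Proof.* In the first case, $j=\lceil2r_0/(\eta\log r_0)\rceil$ satisfies $2^Ce\lambda/j\le r_0^{-\eta/2}$. Thus $(2^Ce\lambda/j)^j\le2^{-r_0}\le\epsilon/2$. It follows that $\kappa\le j$, and so $(\kappa\log n)^\kappa=2^{O(r_0)}$. In the second case, $\kappa=O(\log n)$. ∎

*Proof of Theorem 2.* For sufficiently small $c$, Claim 17 shows that Theorem 8 applies at correlation $\epsilon/2$. Use Lemma 7(a) with $p=1-2F$ and $\Lambda=3$. ∎

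**Lemma 18.** *Fix $a,b,c>0$. Let $\gamma=\min(a/2,1/4)$ and let $C\ge8(b+c)$ be even. Draw at most $n^b$ independent random terms of length $w$, where $n^a/2\le2^w\le n^b$. They satisfy (E2) with probability $1-O(n^{-c})$. Any fixed subfamily of at most $2^w\log^2n$ terms satisfies (E1) except with superpolynomially small probability.*

*Proof.* Reveal the variables of $j\le n^\gamma$ specified terms one at a time. Each repeats an earlier variable with conditional probability at most $jw/(n-w)\le n^{-1/2}$. Violating (E2) requires at least $jC/2$ repeats. A union bound gives failure probability at most
$$\sum_{j\ge1}\big(n^b(ew)^{C/2}n^{-C/4}\big)^j=O(n^{-c}).$$

In a fixed subfamily, the number of occurrences of a variable is binomial, with mean at most $2^ww\log^2n/n$. The threshold $2^wn^{-\gamma}$ exceeds $2e$ times this mean and is at least $n^{a/2}/2$. Chernoff's bound and a union bound over variables give (E1). ∎

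*Proof of Theorem 1.* The formula has density less than $2$. By Lemma 18 and Theorem 2, the result holds for $\epsilon\ge2^{-n^{c'}}$, for some constant $c'>0$.

For smaller $\epsilon$, sparse approximation is already fast enough. Averaging over the random signs,
$$\mathbf E_f\mathbf E_x\binom yk=\binom tk2^{-wk}\le\frac{2^k}{k!}.$$
By Markov's inequality and a union bound, with probability $1-O(n^{-c})$ we have $\mathbf E_x\binom yk\le n^c4^k/k!$ for all $k$ simultaneously.

Since $r_0\ge n^{c'}$, this bound is at most $\epsilon/4$ for some $k=O(r_0/\log r_0)=O(r_0/\log n)$. Fact 6 then approximates $F$, within $\epsilon/4$ in mean absolute value, by a polynomial of spectral norm at most $kt^k=2^{O(r_0)}$. Any $[-1,1]$-valued $h$ with $|\langle h,F\rangle|\ge\epsilon/2$ therefore has a Fourier coefficient of magnitude at least $2^{-O(r_0)}$. Fact 5 supplies a weak learner, and Lemma 7(a) finishes the proof. ∎

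## 6 Depth Three

*Proof of Corollary 3.* Apply the preceding proof with $c=b+1$. With probability $1-o(1)$, its weak learner works for $1$ and all the functions $F_i=1-f_i$, at every accuracy.

Let $p=2(a_0+\sum_ia_if_i)+1$. The target satisfies $f^*p\ge1$ everywhere. Moreover, $p$ is a combination of $1,F_1,\dots,F_m$ with total absolute weight at most $4\Lambda+1$. Apply Lemma 7(b) with $\delta=\epsilon/(4\Lambda+1)$. ∎

*Proof of Corollary 4.* Let $F_1,\dots,F_m$ be the CNF formulas, and put $Y=\sum_iF_i$. At a fixed input, their values are independent over the choice of formula, and each equals $1$ with probability at most $1/m$. So $\mathbf E_x\binom Yd$ has expectation at most $1/d!$. For a sufficiently large constant $d$, it is at most $\epsilon/2$ with probability at least $1-\delta$.

Apply Fact 6 to the top OR gate. Its $\pm1$ version is then within $\epsilon$, in mean absolute value, of a combination of products of fewer than $d$ of the $F_i$. The total absolute weight is $\Lambda=O(m^d)$.

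Each product is the complement of a random DNF formula of density $O(\log m)$. There are polynomially many products, so Lemma 18, with larger constants, shows that all are expanding with probability $1-o(1)$. Apply Theorem 8 at correlation $\epsilon/(\Lambda+1)$, followed by Lemma 7(a). Claim 17 gives both running times. ∎

## 7 Discussion

**Worst-case formulas.** We resolve neither Mansour's conjecture nor the question of [GKK08a] for arbitrary DNF formulas. Expansion is used to truncate inclusion–exclusion and to make a short label determine a term. Theorem 11 uses neither property, so it applies to any class for which suitable frames and tests can be found. Our hypotheses are circuits rather than DNF formulas, and we have not optimized the exponents.

**Logarithmic density.** Section 4 loses a polylogarithmic factor at each position. At density $\Theta(\log n)$ there can be $\Theta(\log n)$ positions, which accounts for the exponent $\log\log n$ in Corollary 4. Reducing this loss to a constant per position would give polynomial time for every polynomial top fan-in.

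## References

[BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *STOC*, 2025.

[Fel10] V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.

[FKV04] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6), 2004.

[Ghe27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GKK08a] P. Gopalan, A. Kalai, and A. Klivans. A query algorithm for agnostically learning DNF? In *COLT*, 2008.

[GKK08b] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[Jac97] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 55(3), 1997.

[JLSW08] J. Jackson, H. Lee, R. Servedio, and A. Wan. Learning random monotone DNF. In *RANDOM*, 2008.

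[KK09] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[KLW10] A. Klivans, H. Lee, and A. Wan. Mansour's conjecture is true for random DNF formulas. In *COLT*, 2010. Also ECCC TR10-023.

[KM93] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[KW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

[LT22] V. Lecomte and L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. In *FOCS 2021*. arXiv:2109.04525.

[Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *JCSS*, 50, 1995.

[Ose11] I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

[Sel09] L. Sellie. Exact learning of random DNF over the uniform distribution. In *STOC*, 2009.
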